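\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}

\title{\large Control design for partial stabilization of nonholonomic systems\\ with an undamped oscillator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial stabilization is studied for a bracket-generating driftless vehicle that carries a passive oscillator. The oscillator is unaffected by straight motion and is excited by turns. If it is undamped, we construct a smooth, time-invariant, deterministic feedback that steers all coordinates of the vehicle to zero, even when Brockett's condition fails. The equilibrium can also be made either Lyapunov stable in all variables, or partially stable uniformly in the small initial data of the oscillator. For independent inputs that are fewer than the vehicle's coordinates, we prove that no continuous feedback with unique solutions has all three properties, and that damping rules out partial asymptotic stability. The results are applied to a three-wheeled trolley with a pendulum, for which one noisy input is shown to remove both obstructions.
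\end{abstract}

\section{Introduction}

Wheeled vehicles are the standard examples of controllable systems that cannot be asymptotically stabilized by a continuous function of the state~\cite{Br,Zab}. This obstruction is usually overcome by giving the controller an additional signal. In~\cite{Cor}, every bracket-generating driftless system has been stabilized by a smooth time-periodic feedback; see~\cite{Pom} for an explicit design. In~\cite{Nish}, a Wiener process has been used to stabilize the Brockett integrator. Without such a signal, the known continuous designs relax the goal: only some coordinates of the vehicle are sent to zero~\cite{Jam}, or some initial states arbitrarily close to the target are excluded~\cite{Yi}.

A vehicle may also carry a passive load that need not come to rest. Parking it is then a problem of stabilization with respect to a part of the variables~\cite{Vor}. Zuyev and Vasylieva~\cite{ZV} have considered this problem for a three-wheeled trolley with a frictionless pendulum. In view of Brockett's obstruction, they make two concessions at once: the pendulum is excluded from the control objective, and white noise is added to one input. We ask whether the second concession is needed once the first has been made.

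The known results suggest that it is. Necessary conditions of Brockett's and Ryan's type for partial stabilization have been given in~\cite{Z99,KKN}.\footnote{We have not seen the full texts of these two works. We neither use their results nor make claims about their exact hypotheses.} By~\cite{KK}, Brockett's condition is necessary for stabilizing any compact set of nonzero Euler characteristic, such as the set of parked states whose pendulum energy does not exceed a small constant. One could try to use the phase of the pendulum in place of time in a periodic feedback, but the phase is undefined when the pendulum is at rest.

In this paper, we show that noise is nevertheless not needed. Theorem~1 in Section~3 provides smooth static partial stabilizers for the class of vehicles with an undamped oscillator described in Section~2. No initial states have to be excluded from the oscillation region, not even those with the oscillator at rest. Theorems~2 and~3 establish the limits of this effect: Brockett's condition becomes necessary again if two stability requirements are imposed together, or if the oscillator is damped. The trolley is treated in Section~4. In Section~5, we show that the noise proposed in~\cite{ZV} overcomes both limits for the trolley.

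\section{Notations and definitions}

Let $0<R<\infty$, $m\ge2$, $k\ge 2$, and $\mathcal D=\{x=(y,z)\in\R^m\times\R^2:\|z\|<R\}$. Consider the control system
\begin{equation}\label{sys}
\dot y=\sum_{i=1}^k u_ig_i(y),\qquad \dot z=\omega(z)Jz+B(x,u),\qquad x\in\mathcal D,\ u\in\R^k,
\end{equation}
where
$$
B(x,u)=\sum_{i\le l}u_iu_lB_{il}(x),\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad \omega(z)>0.
$$
All data are smooth, that is, of class $C^\infty$. Here $y$ is the state of the vehicle and $z$ is the state of the oscillator. We will use the following hypotheses.
\begin{itemize}
\item[(H1)] $g_1=(1,0,\dots,0)^T$, and the $g_i$ with their iterated Lie brackets span $\R^m$ at each point.
\item[(H2)] $B_{11}\equiv0$, and $B_{12}(y,0)\ne0$ for all $y$.
\item[(H3)] For each $y$, the function $z^TB_{12}(y,z)$ does not vanish identically on any arc of a circle $\|z\|=r$, $0<r<R$.
\end{itemize}
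Thus the input $u_1$ moves the vehicle straight ahead without disturbing the oscillator, while a simultaneous turn $u_2$ produces a centrifugal force.

A feedback $u=h(x)$ is \emph{admissible} if it is continuous, $h(0)=0$, and the closed-loop system has unique solutions. The next definitions apply to any system $\dot x=F(x)$ on $\mathcal D$ with $F(0)=0$.

\begin{definition}
The solution $x=0$ is $y$-stable if, for every $\varepsilon>0$, there is $\delta>0$ such that $\|x(0)\|<\delta$ implies $\|y(t)\|<\varepsilon$ for $t\ge0$. It is asymptotically $y$-stable if, in addition,
\begin{itemize}
\item[\rm(A)] all solutions with small $\|x(0)\|$ exist for $t\ge0$ and satisfy $y(t)\to0$ as $t\to\infty$.
\end{itemize}
\end{definition}

These are the deterministic cases of Definitions~3 and~4 in~\cite{ZV}. There are two natural ways to strengthen $y$-stability.

\begin{definition}
The solution $x=0$ has the property
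\begin{itemize}
\item[\rm(S)] if it is Lyapunov stable with respect to all variables;
\item[\rm(U)] if there is $r_0>0$ such that, for every $\varepsilon>0$ and some $\delta=\delta(\varepsilon)>0$, the conditions $\|y(0)\|<\delta$, $\|z(0)\|\le r_0$ imply $\|y(t)\|<\varepsilon$ for $t\ge0$.
\end{itemize}
\end{definition}

We write $y=(s,\eta)\in\R\times\R^{m-1}$, $z=r(\sin\theta,\cos\theta)^T$, and $q=(y,r)$. For $u=0$, the vector $q$ is constant and $\dot\theta=\omega(z)$. Put
$$
X=\{x\in\mathcal D:y\ne0\},\qquad Q=(\R^m\setminus\{0\})\times[0,R),\qquad \psi(r)=\frac r{R-r}.
$$
Subsets of $Q$ and functions on $Q$ are also regarded as subsets of $X$ and functions on $X$. The coordinate vectors of $\R^k$ are denoted by $e_i$.

\section{Main results}

The following theorem shows that an undamped oscillator can replace both an external clock and a random input.

\begin{theorem}
Assume {\rm(H1)--(H3)}, and let $W$ be either of the functions
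$$
W_S=\|y\|+\psi(\|z\|),\qquad W_U=\|y\|\bigl(1+\psi(\|z\|)\bigr).
$$
Then there is a feedback $h\in C^\infty(\R^{m+2};\R^k)$, vanishing for $y=0$ and for $\|z\|\ge R$, such that every solution of~\eqref{sys} with $u=h(x)$ and $x(0)\in\mathcal D$ exists in $\mathcal D$ for all $t\ge0$ and satisfies
\begin{equation}\label{est}
W(x(t))\le1200\,W(x(0)),\qquad \lim_{t\to\infty}y(t)=0.
\end{equation}
In particular, $W=W_S$ gives {\rm(S)} and {\rm(A)}, and $W=W_U$ gives {\rm(U)} and {\rm(A)}. The norm $\sup\|h\|$ can be made arbitrarily small.
\end{theorem}

Where $z\neq0$, we use $\theta$ as a clock, following the idea of periodic feedback~\cite{Cor,Pom}. Where $z$ is nearly zero, the vehicle moves straight ahead until it reaches a \emph{gate}, in which a short turn kicks the oscillator. A kick may also cancel an existing oscillation. However, the amplitude cannot be small both before and after the gate, and we will construct a Lyapunov-type function for which this is enough. We begin with the clock.

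\begin{lemma}
Assume {\rm(H1)--(H3)}. Let $I=[\theta_0,\theta_1]$ be an arc, let $q_*=(y_*,r_*)\in Q$ with $r_*>0$, and let $\Phi(q)$ be smooth with $d\Phi(q_*)\ne0$. Then $q_*$ has a neighborhood $\mathcal N$ with the following property. For each open $\Omega\subset\mathcal N$, there are smooth feedbacks supported in $\overline\Omega\times I$, arbitrarily small in any $C^l$ norm, such that $\dot\theta>0$ on $\overline\Omega\times I$, and the solution from each point $(q,\theta_0)$, $q\in\Omega$, runs in $\Omega\times I$ to a point $(q',\theta_1)$ with $\Phi(q')<\Phi(q)$.
\end{lemma}

\begin{proof}
For $q$ near $q_*$, we have $\dot\theta=\omega(z)+O(\|u\|^2)$. Hence $v=u/\dot\theta$ is a smooth invertible change of small inputs, under which
\begin{equation}\label{red}
\frac{dy}{d\theta}=\sum_i v_ig_i(y),\qquad \frac{dr}{d\theta}=\frac{\omega(z)}r\,z^TB(x,v)+O(\|v\|^4).
\end{equation}

We first choose a number $c$ and a smooth control $v^0(\theta)$ supported inside the first half of $I$. If $\partial_r\Phi(q_*)\ne0$, put $c=-\partial_r\Phi(q_*)$ and $v^0=0$. Otherwise put $c=0$. In this case, (H1) provides a field $\Xi$, equal up to sign to an iterated bracket of some length $\nu\ge1$, with $\partial_y\Phi(q_*)\,\Xi(y_*)<0$. Let $v^0$ be a sequence of pulses realizing the corresponding commutator of flows. By the commutator formula, the input $av^0$ moves $y$ to $y+a^\nu\Xi(y)+O(a^{\nu+1})$.

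By (H3), the second half of $I$ contains an open interval on which $z^TB_{12}\neq0$ at $q=q_*$. Take a smooth function $\phi\not\equiv0$ supported in this interval, and apply to~\eqref{red} the input
$$
v=a\bigl[v^0(\theta)+\phi'(\theta)(Ke_1+e_2)\bigr],\qquad K\in\R,
$$
with the initial value $q$ at $\theta_0$. The second term moves $y$ along an integral curve of $Kg_1+g_2$ and back, so it does not affect $y(\theta_1)$. Moreover, $r(\theta_1)=r+a^2H(q,a,K)$ with a smooth function $H$. Since $B_{11}=0$, the function $H(q_*,0,K)$ is affine in $K$, with the slope
$$
\int_I\frac{\omega(z)}{r_*}\,z^TB_{12}(y_*,z)\,\phi'(\theta)^2\,d\theta\ne0.
$$
The implicit function theorem gives a smooth $K=K(q,a)$ near $(q_*,0)$ for which $r(\theta_1)=r+ca^2$. In both cases, we obtain a smooth input $v(\theta,q,a)$ that vanishes for $a=0$ and near the ends of $I$, and that strictly decreases $\Phi$ whenever $q$ is in a neighborhood of $q_*$ and $0<a<a_0$. Let $\mathcal N$ have compact closure in this neighborhood.

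Given $\Omega$, choose a smooth function $\gamma\ge0$ that is positive exactly on $\Omega$, and put $a=\varepsilon\gamma(q)$. Let $\Gamma_\theta(q)$ be the resulting solution of~\eqref{red}. The maps $\Gamma_\theta$ equal the identity outside $\Omega$ and tend to the identity in $C^\infty$ as $\varepsilon\to0$. For small $\varepsilon>0$, they are therefore diffeomorphisms preserving $\Omega$. The required feedback is $v(\theta,\bar q,\varepsilon\gamma(\bar q))$ with $\bar q=\Gamma_\theta^{-1}(q)$, expressed in terms of $u$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
The feedback will be a sum of countably many pieces. Fix $\varepsilon_0>0$. We call a compactly supported piece $u(x)$ with the index $j\in\mathbb Z$ \emph{small} if
\begin{equation}\label{small}
\|u\|_{C^{|j|}}<2^{-|j|}\varepsilon_0,\qquad \psi'(r)\,\|B(x,u(x))\|<1\quad\text{on }\mathcal D.
\end{equation}

\emph{Step 1: a change of variables.}
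Let $\Lambda(\tau)$ be the convolution of $\max\{1,(1+\tau)/2\}$ with a nonnegative even mollifier supported in $(-\frac12,\frac12)$. It is convex, equals $1$ for $\tau\le\frac12$, and equals $(1+\tau)/2$ for $\tau\ge\frac32$. For $\tau\ge0$, it follows that
$$
(1+\tau)/2\le\Lambda(\tau)\le1+\tau,\qquad \Lambda(\tau)-\tau\Lambda'(\tau)\ge1/2.
$$
Put $\widetilde W=\|y\|\Lambda(\psi(r)/\|y\|)$ if $W=W_S$, and $\widetilde W=\|y\|\Lambda(\psi(r))$ if $W=W_U$. Then $W/2\le\widetilde W\le W$, and the derivative of $\widetilde W$ with respect to $\|y\|$ is positive. Hence
$$
\Theta(y,r)=\bigl(\widetilde W(y,r)\,y/\|y\|,\ r\bigr)
$$
is an injective local diffeomorphism of $Q$ into itself. It is the identity on the open set $\{\psi(r)<\frac12\min(1,\|y\|)\}$.

\emph{Step 2: the gates.}
For $j\in\mathbb Z$, put $d_j=8^j$, choose $\rho_j\in(0,R/2)$ with $\psi(2\rho_j)<\frac12\min(1,d_j)$, and define
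\begin{align*}
G_j&=\{4d_j\le s\le5d_j,\ \|\eta\|\le3d_j,\ r\le\rho_j\},\\
G_j^+&=\{3d_j\le s\le6d_j,\ \|\eta\|\le4d_j,\ r\le2\rho_j\}.
\end{align*}
The sets $G_j^+$ are disjoint and locally finite in $Q$, and $\Theta$ is the identity near each of them. Consider the feedback
$$
h_j(x)=\mu_j\kappa_j(x)e_1+\epsilon_jb_j(s)\tilde\kappa_j(\eta,z)e_2,\qquad \mu_j,\epsilon_j>0,
$$
with smooth nonnegative functions chosen as follows:
\begin{itemize}
\item $\kappa_j=1$ on $G_j$, and $\kappa_j$ is supported in $G_j^+$;
\item $\tilde\kappa_j(\eta,0)=1$ for $\|\eta\|\le2d_j$, and $\tilde\kappa_j$ is supported in $\{\|\eta\|<3d_j,\ \|z\|<\rho_j\}$;
\item $b_j$ has integral $1$ and is supported in $(4d_j,5d_j)$.
\end{itemize}
Fix $\mu_j$ so that the first term of $h_j$ is small. For small $\epsilon_j$, we have $\dot s>0$ in $G_j$, while $\eta$ and $r$ are constant along solutions near the lateral boundary of $G_j$. Thus solutions enter $G_j$ at $s=4d_j$ and leave it at $s=5d_j$. Denote the transit map by $(\eta,z)\mapsto(\eta',z')$.

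For $\epsilon_j=0$, we have $\eta'=\eta$ and $\|z'\|=\|z\|$. For $z=0$ and $\|\eta\|\le2d_j$, the variational equation gives
$$
\frac{\partial z'}{\partial\epsilon_j}\Big|_{\epsilon_j=0}=\int b_j(s)\,e^{\omega(0)(5d_j-s)J/\mu_j}B_{12}(s,\eta,0)\,ds.
$$
By (H2) and uniform continuity, this vector is nonzero for all these $\eta$ if the support of $b_j$ is short enough. Fix such a $b_j$.

Let $\chi:\R^{m-1}\to[0,1]$ be smooth, with $\chi(\eta)=1$ for $\|\eta\|\le1$ and $\chi(\eta)=0$ for $\|\eta\|\ge2$. Choose $\epsilon_j>0$ so small that $h_j$ satisfies~\eqref{small}, that $z'\ne0$ whenever $z=0$ and $\|\eta\|\le2d_j$, and that every transit satisfies
\begin{equation}\label{gate1}
|\chi(\eta'/d_j)-\chi(\eta/d_j)|\le\tfrac1{512}.
\end{equation}
By compactness, there is $\bar r_j\in(0,\rho_j]$ such that $\max\{\|z\|,\|z'\|\}\ge \bar r_j$ for all transits with $\|\eta\|\le2d_j$. Put $\beta_j(r)=r^2/(r^2+\delta_j)$, where $\delta_j>0$ is so small that $\beta_j(\bar r_j)\ge\frac{511}{512}$. Then
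\begin{equation}\label{gate2}
\beta_j(\|z\|)+\beta_j(\|z'\|)\ge1-\tfrac1{512}\qquad\text{if }\|\eta\|\le2d_j.
\end{equation}

\emph{Step 3: a Lyapunov-type function.}
Choose smooth functions $f,\ell:\R\to\R$ such that
\begin{itemize}
\item $f=0$ outside $(-2,5)$, $f=1$ on $[-1,4]$, and $f$ is monotone on $[-2,-1]$ and on $[4,5]$;
\item $\ell=0$ outside $(2,7)$, $\ell=1-2f$ on $[3,6]$, $-1\le\ell\le0$ on $[2,3]$, and $0\le\ell\le1$ on $[6,7]$.
\end{itemize}
Define
$$
P_j(y,r)=\chi(\eta/d_j)\bigl[f(s/d_j)+\beta_j(r)\ell(s/d_j)\bigr],
$$
$$
\Phi_0=-s+128\sum_{j\in\mathbb Z}d_j(1-P_j),\qquad \Phi=\Phi_0\circ\Theta.
$$
We have $0\le P_j\le1$, with $P_j=1$ for $\|y\|\le d_j$ and $P_j=0$ for $\|y\|\ge8d_j$. Hence the series converges, and only finitely many terms are nonconstant near a given point of $Q$. So $\Phi$ is smooth. We claim that
\begin{itemize}
\item[(a)] $\widetilde W\le\Phi\le148\,\widetilde W$;
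\item[(b)] each transit through a gate decreases $\Phi$;
\item[(c)] $d\Phi\ne0$ outside the gates, and $\partial_s\Phi\le-1$ at the points outside the gates that lie in $\{r=0\}$ or in some $G_j^+$.
\end{itemize}

The sum in $\Phi_0$ involves only indices with $d_j<\|y\|$, so it is at most $\frac87\|y\|$. It contains the full term $d_j$ with $\|y\|/64<d_j\le\|y\|/8$. Therefore $\|y\|\le\Phi_0\le148\|y\|$, which gives~(a).

On $G_j$, we have $\Phi=\Phi_0$, and all $P_i$ with $i\ne j$ are constant. Write $\chi,\beta$ and $\chi',\beta'$ for the values of $\chi(\eta/d_j)$ and $\beta_j(r)$ at the entrance and at the exit. The function $P_j$ changes from $\chi(1-\beta)$ to $\chi'\beta'$. By~\eqref{gate1} and~\eqref{gate2}, its increment is
$$
(\chi'-\chi)\beta'+\chi(\beta+\beta'-1)\ge-\tfrac1{256}.
$$
The increment of $\Phi$ is thus at most $-d_j+d_j/2<0$, which proves~(b).

To prove (c), consider a point outside the gates and write
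$$
\partial_s\Phi_0=-1-128\sum_jT_j,\qquad T_j=\chi(\eta/d_j)\bigl[f'(s/d_j)+\beta_j(r)\ell'(s/d_j)\bigr].
$$
Suppose that $T_j<0$ for some $j$. Then $\chi(\eta/d_j)>0$, and $s/d_j$ belongs to $(2,3)$, $(4,5)$, or $(6,7)$. The interval $(4,5)$ is impossible: outside $G_j$ we would have $r>\rho_j$, so $\beta_j\ge\frac12$ and $T_j=\chi f'(1-2\beta_j)\ge0$. In the other two intervals $f'=0$, so $r>0$ and $\ell'(s/d_j)\ne0$. Since $\ell$ does not change sign on either interval, $\ell(s/d_j)\ne0$. As the intervals $(2d_i,7d_i)$ are disjoint, the point belongs to no $G_i^+$, and
$$
\partial_r\Phi_0=-128\,d_j\,\chi(\eta/d_j)\,\beta_j'(r)\,\ell(s/d_j)\ne0.
$$
If no $T_j$ is negative, then $\partial_s\Phi_0\le-1$. This proves (c) for $\Phi_0$. It follows for $\Phi$ because $\Theta$ is an injective local diffeomorphism equal to the identity near $\{r=0\}$ and near each $G_j^+$.

\emph{Step 4: the feedback.}
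Outside the gates, straight motion fails to decrease $\Phi$ only on the set
$$
N=\{q\in Q\setminus\textstyle\bigcup_jG_j:\ \partial_s\Phi(q)\ge0\}.
$$
By (c), this set is disjoint from $\{r=0\}$ and from all $G_j^+$. In particular, it is closed in $Q$. Fix disjoint closed arcs $I_0,\dots,I_{m+1}$. Each point of $N$ has an open neighborhood on which Lemma~1 applies to all these arcs. Shrink it so that its closure is a compact subset of $Q$ that misses $\{r=0\}$ and all $G_j^+$, and so that $\max\widetilde W\le2\min\widetilde W$ on this closure. These neighborhoods and $Q\setminus N$ cover $Q$.

By Ostrand's theorem~\cite{Ost}, an open cover of a metric space of dimension $m+1$ has an open refinement that is a union of $m+2$ discrete families. (A family is discrete if each point has a neighborhood meeting at most one of its members.) Assign one of the arcs to each family. Let $\Omega_1,\Omega_2,\dots$ be the members of the refinement that meet $N$, and let $C_i$ be the product of $\overline{\Omega}_i$ with the arc of its family. Lemma~1 provides a small feedback $\hat h_i$ supported in $C_i$.

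We call the sets $G_j$ and $C_i$ \emph{cells}. They are compact, pairwise disjoint, and locally finite in $X$, and $\max\widetilde W\le2\min\widetilde W$ on each of them. Let $O$ be the open set obtained from $X$ by removing $N$ and all cells. Choose a smooth function $\mu:\R^{m+2}\to[0,\varepsilon_0]$ that is positive exactly on $O$, and put
$$
h=\mu e_1+\sum_jh_j+\sum_i\hat h_i.
$$
By~\eqref{small}, the series converge with all derivatives on $\R^{m+2}$, and $\|h\|\le5\varepsilon_0$. Every term vanishes outside $X$.

\emph{Step 5: the closed-loop system.}
The set $\{y=0\}$ is invariant, and~\eqref{est} is obvious on it. By uniqueness, other solutions never reach it. Consider a solution in $X$.

Outside the cells, $h$ is a multiple of $e_1$, with a coefficient that is positive on $O$ and zero on $N$. By (H1) and (H2), we have $\dot\Phi<0$ in the first case and $\dot q=0$ in the second. A cell is always crossed from its entrance face to its exit face, and the solution is outside all cells just before and just after the crossing. A crossing does not increase $\Phi$, by (b) and Lemma~1; note that $q$ is constant on the lateral boundary of $C_i$. Only finitely many crossings occur in a compact time interval. Consequently,
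\begin{equation}\label{mono}
\text{$\Phi(x(t))$ is nonincreasing on the set of times spent outside the cells.}
\end{equation}
Allowing a factor $2$ for each of the first and last incomplete crossings, we get from (a) that $\widetilde W(x(t))\le592\,\widetilde W(x(0))$. This yields the inequality in~\eqref{est}, so $y(t)$ is bounded. By~\eqref{small}, $\psi(\|z(t)\|)\le\psi(\|z(0)\|)+t$. Hence the solution exists in $\mathcal D$ for all $t\ge0$.

Next, every forward trajectory in $X$ contains points $x',x''$ outside the cells with $\Phi(x'')<\Phi(x')$. Indeed, take a point of the trajectory outside the cells. If it lies in $O$, the assertion is clear. Otherwise $q\in N$. Then $q$ stays constant and $\theta$ increases until, within one turn, the solution enters a cell $C_i$ with $q\in\Omega_i$. This crossing strictly decreases $\Phi$.

Suppose that a solution has a limit point in $X$ as $t\to\infty$. The points $x',x''$ on the trajectory of that limit point are limit points too. The complement of the cells is open in $X$, so the solution visits it arbitrarily near $x''$ and later arbitrarily near $x'$. This contradicts~\eqref{mono}. Since all sets $\{W\le c,\ \|y\|\ge\delta\}$ with $\delta>0$ are compact subsets of $X$, we conclude that $y(t)\to0$.
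\end{proof}

\begin{remark}\rm
To obtain (S) and (A), or (U) and (A), by a smooth feedback defined near $x=0$, it suffices that $g_1(0)\ne0$, the rank condition holds at $0$, $B_{11}\equiv0$, and $B_{12}(0)\ne0$. Indeed, rectify $g_1$ and restrict the system to the product of a small cube and a small disc. There $z^TB_{12}/r$ is $C^1$-close to a nonzero sinusoid in $\theta$, so (H3) holds. It remains to map the cube onto $\R^m$ coordinatewise and to rescale $u_1$.
\end{remark}

The zero feedback has the properties (S) and (U). Thus any two of (S), (U), (A) can be achieved. The next result shows that the three together imply Brockett's condition.

\begin{theorem}
Let $F$ be a continuous vector field on $\mathcal D$ with unique solutions, and let $F(0,z)=(0,\omega(z)Jz)$ for small $z$. If {\rm(S)}, {\rm(U)}, and {\rm(A)} hold, then $0$ is an isolated zero of $F$ of index $(-1)^m$.

Consequently, if $k<m$ and $g_1(0),\dots,g_k(0)$ are linearly independent, then no admissible feedback for~\eqref{sys} gives {\rm(S)}, {\rm(U)}, and {\rm(A)} simultaneously.
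\end{theorem}

\begin{proof}
We use the mod $p$ theorem of Zabreiko, Krasnosel'skii, and Steinlein~\cite{ZK,St}. It states the following. Let $T$ be a continuous map from an open subset of $\R^n$ to $\R^n$, let $p$ be prime, and let $T^p$ be defined on an open set $\Omega$. If the fixed points of $T^p$ in $\Omega$ form a compact set that $T$ maps into itself, then the fixed point indices of $T$ and $T^p$ on $\Omega$ are congruent modulo $p$.

Write $K_a=\{\|y\|\le a,\ \|z\|\le a\}$. Decrease $r_0$ in (U) so that (A) and the formula for $F(0,z)$ apply on $K_{r_0}$. Then $0$ is the only zero of $F$ in $K_{r_0}$. By (S), there are $0<b<a<r_0$ such that solutions from $K_a$ stay in $K_{r_0}$, and solutions from $K_b$ stay in $\{\|z\|<a\}$. Choose $c\in(0,b]$ so that $\dot\theta>0$ on
$$
\mathcal A=\{\|y\|\le c,\ b\le\|z\|\le r_0\}.
$$
Multiply $F$ by a positive continuous function, equal to $1$ outside a compact set, so that $\dot\theta=1$ on $\mathcal A$. This changes neither the trajectories nor the index. Denote the new flow by $\varphi_t(x)=(y(t;x),z(t;x))$.

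By (A), (U), and compactness, $y(t;x)\to0$ uniformly on $K_a$. Take $\delta=\delta(c)\le c$ from (U). Let $t\notin2\pi\mathbb Z$ be so large that $\|y(t;x)\|<\delta$ on $K_a$, and consider the homotopy
$$
H_\lambda(x)=(\lambda y(t;x),\,z(t;x)),\qquad 0\le\lambda\le1.
$$
Suppose that $H_\lambda(x)=x$ for some $x\in\partial K_a$. Then $\|y\|<\delta$, so $\|z\|=a$ and $z(t;x)=z$. By (U), the solution stays in $\{\|y\|<c\}$. It cannot meet $K_b$ during $[0,t]$, because it could not return from there to $\|z\|=a$. Thus it stays in $\mathcal A$, and its phase advances by exactly $t$. This contradicts $z(t;x)=z$.

Hence $\varphi_t$ and $H_0$ have the same fixed point index on the interior of $K_a$. Since $H_0$ takes values in $\{y=0\}$, this is the index of the map $z\mapsto z(t;0,z)$ of the disc $\|z\|\le a$ into itself, which equals $1$.

For small rational $\tau>0$, the index of $\varphi_\tau$ on the interior of $K_a$ equals $\deg(-F,K_a)$, because $(x-\varphi_\tau(x))/\tau\to-F(x)$ uniformly. Put $t=p\tau$ with a large prime $p$. By (A), the fixed points of $\varphi_{p\tau}$ in $K_a$ lie in $\{y=0\}$, where $\|z\|$ is conserved. They therefore form a compact $\varphi_\tau$-invariant subset of the interior of $K_a$. The mod $p$ theorem gives $\deg(-F,K_a)\equiv1\pmod p$ for all large primes $p$. Thus $\deg(-F,K_a)=1$, and the index of $F$ is $(-1)^{m+2}$.

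For the second assertion, (U) and the independence of the $g_i(0)$ imply $h(0,z)=0$ for small $z$. So the first assertion applies to the closed-loop field, which must map each neighborhood of $0$ onto a neighborhood of $0$. Take $\xi\notin\operatorname{span}\{g_i(0)\}$. Then $\xi\notin\operatorname{span}\{g_i(y)\}$ for small $y$, and the values $(\varepsilon\xi,0)$ with $\varepsilon\ne0$ are not attained. This is a contradiction.
\end{proof}

It is known that Lyapunov stability alone does not restrict the index in dimensions three and higher~\cite{BV}. For $k<m$ and independent $g_i(0)$, both feedbacks of Theorem~1 produce an isolated equilibrium of index zero. Hence neither (S) nor (U) can be omitted from Theorem~2. The absence of damping in Theorem~1 is essential as well.

\begin{theorem}
Let $k<m$, and let $g_1(0),\dots,g_k(0)$ be linearly independent. Replace $\omega(z)Jz$ in~\eqref{sys} by a smooth field $Z(z)$ for which $z=0$ is asymptotically stable. Then no admissible feedback makes $x=0$ asymptotically $y$-stable.
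\end{theorem}

\begin{proof}
Suppose that such a feedback exists. Along any solution with $y\equiv0$, we have $u=0$ and $\dot z=Z(z)$. Choose $\rho\in(0,R)$ so that the disc $\|z\|\le\rho$ is attracted to $0$ by $Z$. This attraction is uniform. Hence a solution that has $y\equiv0$ and $\|z\|\le\rho$ for all $t\le0$ is zero.

If (S) fails, there are $\rho'\in(0,\rho]$ and solutions with $x_n(0)\to0$ that first reach $\|x\|=\rho'$ at times $t_n\to\infty$. A subsequence of $x_n(t_n+\cdot)$ converges to a nonzero solution on $(-\infty,0]$ with $\|x\|\le\rho'$. By $y$-stability, it has $y\equiv0$, which is impossible. So (S) holds.

The limit set of a solution starting near $0$ is now a small invariant subset of $\{y=0\}$, so it equals $\{0\}$. Thus $x=0$ is asymptotically stable. By~\cite{Br,Zab}, the closed-loop field maps each neighborhood of $0$ onto a neighborhood of $0$. This was excluded at the end of the previous proof.
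\end{proof}

\section{Three-wheeled trolley with a pendulum}

Consider the trolley from~\cite[Section~5]{ZV}. Let $(\xi_1,\xi_2)$ be its position, $\xi_3\in\R$ its heading, and $\alpha$ the angle of the pendulum. Put
$$
y_1=\xi_1\cos\xi_3+\xi_2\sin\xi_3,\qquad y_2=\xi_3,\qquad y_3=\xi_1\sin\xi_3-\xi_2\cos\xi_3.
$$
With the turning rate $u_2$ and the forward speed $u_1+u_2y_3$, the equations of motion are
\begin{equation}\label{trolley}
\begin{gathered}
\dot y_1=u_1,\qquad \dot y_2=u_2,\qquad \dot y_3=y_1u_2,\\
\ddot\alpha=-\sin\alpha-\varkappa\dot\alpha+\bigl(u_1+u_2(y_3+\sin\alpha)\bigr)u_2\cos\alpha.
\end{gathered}
\end{equation}
We have added a friction coefficient $\varkappa\ge0$. The model of~\cite{ZV} has $\varkappa=0$, and our $y$ and $u$ are denoted there by $(z_2,z_1,z_3)$ and $(\nu_2,\nu_1)$. The energy of the pendulum is $E=\dot\alpha^2/2+1-\cos\alpha$, and $E=2$ at the upright equilibrium.

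\begin{corollary}
For system~\eqref{trolley}, the following assertions hold.
\begin{itemize}
\item[\rm(i)] If $\varkappa=0$, there is a smooth time-invariant feedback on $\R^3\times S^1\times\R$, vanishing for $y=0$, such that $y(t)\to0$ for every initial state with $E<2$. It can be chosen to give either {\rm(S)} or {\rm(U)}.
\item[\rm(ii)] If $\varkappa=0$, no admissible feedback gives {\rm(S)}, {\rm(U)}, and {\rm(A)} together.
\item[\rm(iii)] If $\varkappa>0$, no admissible feedback makes the origin asymptotically $y$-stable.
\end{itemize}
\end{corollary}

\begin{proof}
Put $z=(2\sin(\alpha/2),\dot\alpha)^T$ for $|\alpha|<\pi$, so that $E=\|z\|^2/2$. For $\varkappa=0$ and $E<2$, system~\eqref{trolley} has the form~\eqref{sys} with $R=2$ and
$$
g_1=(1,0,0)^T,\qquad g_2=(0,1,y_1)^T,\qquad \omega(z)=\sqrt{1-z_1^2/4},
$$
$$
B_{11}=0,\qquad B_{12}=(0,\cos\alpha)^T,\qquad B_{22}=(0,(y_3+\sin\alpha)\cos\alpha)^T.
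$$
We have $[g_1,g_2]=(0,0,1)^T$ and $B_{12}(y,0)=(0,1)^T$. The function $z^TB_{12}=z_2(1-z_1^2/2)$ has finitely many zeros on each circle $\|z\|=r$. So (H1)--(H3) hold, and Theorem~1 applies. All derivatives of its feedback vanish for $\|z\|\ge2$, and in particular for $\alpha=\pm\pi$. The feedback is therefore smooth on the whole phase space. Assertions (ii) and (iii) follow from Theorems~2 and~3.
\end{proof}

\section{The trolley with a stochastic feedback law}

We now verify that noise removes the obstructions (ii) and (iii). As in~\cite{ZV}, add $\lambda y_1\dot w$ to the input $u_1$, where $w$ is a scalar Wiener process. With $\zeta=\dot\alpha$, this gives the Ito equations
\begin{equation}\label{sde}
\begin{gathered}
dy_1=u_1dt+\lambda y_1dw,\qquad dy_2=u_2dt,\qquad dy_3=y_1u_2dt,\qquad d\alpha=\zeta dt,\\
d\zeta=\bigl[-\sin\alpha-\varkappa\zeta+(u_1+u_2(y_3+\sin\alpha))u_2\cos\alpha\bigr]dt+\lambda y_1u_2\cos\alpha\,dw.
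\end{gathered}
\end{equation}
We follow the idea of~\cite{Nish}: the Lyapunov function should be concave in the direction of the noise wherever the inputs cannot decrease it. The candidate printed in~\cite{ZV} equals $2y_3$ on the $y_3$-axis and so changes sign. We therefore use a different function.

\begin{theorem}
Let $\lambda\ne0$ and $\varkappa\ge0$. There are a continuous feedback $u=h(y)$ with $h(0)=0$, a continuous proper positive definite function $V(y)$, and $c>0$ such that~\eqref{sde} has unique global solutions, and
\begin{equation}\label{prob}
P\Bigl\{\sup_{t\ge0}e^{ct}V(y(t))>V(y(0))/\gamma\Bigr\}\le\gamma
\end{equation}
for all initial states and all $\gamma>0$. Moreover, the origin is stable in probability with respect to all variables.
\end{theorem}

\begin{proof}
Assign the weights $1,1,2$ to $y_1,y_2,y_3$, and put
$$
n=(y_1^4+y_2^4+y_3^2)^{1/4},\qquad \sigma=2y_2^3+y_1y_3,
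$$
$$
U=2y_1^4+y_1n^3-K\sigma^2/n^2,\qquad V=y_2^4+y_3^2+\varepsilon U.
$$
The function $V$ is homogeneous of degree $4$ and smooth for $y\ne0$. Its derivatives along $g_1$ and $g_2$ are
$$
b_1=\varepsilon\,\partial_1U,\qquad b_2=2\sigma+\varepsilon(\partial_2+y_1\partial_3)U.
$$

The compact set $\Sigma=\{n=1,\ \sigma=0,\ \partial_1U=0\}$ does not depend on $K$, and $y_1y_3\ne0$ on it. Indeed, the conditions $n=1$ and $\sigma=y_1y_3=0$ leave only the points $(\pm1,0,0)$ and $(0,0,\pm1)$, where $\partial_1U$ equals $4\pm8$ and $1$, respectively. Hence we can fix $K$ so large that
$$
\partial_1^2U=\partial_1^2(2y_1^4+y_1n^3)-2Ky_3^2<0\qquad\text{on }\Sigma.
$$
As $\varepsilon\to0^+$, the common zeros of $b_1$ and $b_2$ on $\{n=1\}$ accumulate only on $\Sigma$. For small $\varepsilon>0$, we thus have $y_1^2\partial_1^2V<0$ at these zeros. Also $V>0$ on $\{n=1\}$ for small $\varepsilon$, since $U(\pm1,0,0)>0$. Fix such an $\varepsilon$ and put
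$$
h_i(y)=-L\,b_i(y)/n(y)^2,\qquad h(0)=0.
$$
This feedback is homogeneous of degree $1$. For large $L$, compactness and homogeneity give $c>0$ such that the closed-loop generator satisfies
$$
\mathcal LV=\tfrac12\lambda^2y_1^2\partial_1^2V-L(b_1^2+b_2^2)/n^2\le-cV,\qquad y\ne0.
$$

By homogeneity, $\ln V(y(t))$ has bounded drift and diffusion coefficients. So a solution with $y(0)\ne0$ reaches neither $0$ nor infinity in finite time. If $y(0)=0$, then $y\equiv0$ by Gr\"onwall's inequality, since $V^2\in C^2(\R^3)$ and $\mathcal L(V^2)\le CV^2$. The pendulum equations are globally Lipschitz in $(\alpha,\zeta)$ for bounded $y$. Thus solutions are unique and global. The process $e^{ct}V(y(t))$ is a nonnegative supermartingale, which gives~\eqref{prob}.

Finally, on $\{0<n\le1,\ E\le1\}$ we have $\mathcal LE\le C_1\sqrt V$ for some $C_1>0$, because $\|h\|=O(n)$. By concavity of the square root, $\mathcal L\sqrt V\le-\frac c2\sqrt V$. Hence $E+(2C_1/c)\sqrt V$ is a supermartingale until the solution leaves this set. The same is true if $y\equiv0$. Since this function is positive definite, the origin is stable in probability.
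\end{proof}

Estimate~\eqref{prob} gives (U) in probability, and it shows that $y(t)\to0$ exponentially with probability one.

\section{Conclusion}

A trolley with a frictionless pendulum can be parked by a smooth static feedback, with Lyapunov stability in all variables, from every state whose pendulum energy is below that of the upright position. Hence Brockett's condition is not necessary for asymptotic stabilization with respect to the coordinates of the vehicle, and the partial stabilization problem of~\cite{ZV} can be solved without noise. Deterministic admissible feedback fails if the hinge has viscous friction, or if both (S) and (U) are required along with convergence. In these two cases, one noisy input suffices.

The feedbacks of Theorem~1 are built from infinitely many cut-off functions, and we have not estimated their rate of convergence. We do not know whether a real analytic partial stabilizer exists for the frictionless trolley, or whether the restriction $E<2$ can be removed.

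\end{document}
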